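\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Certifying Stability of Stiff Black-Box Systems from Logarithmically Many Samples under a One-Sided Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stability of Stiff Black-Box Systems from Few Samples}
\institute{}
\maketitle

\begin{abstract}
The stability of a black-box system $\dot x=f(x)$ can be certified from samples of $f$ and a Lipschitz bound $L$. In dimension $n$ this takes on the order of $L^n$ samples, which rules out stiff systems and high-gain controllers. Many such systems nevertheless have a small \emph{one-sided} Lipschitz bound.

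We determine the cost of stiffness when a one-sided bound is known and $f$ can be evaluated exactly at chosen states. Scale the bound and the radius of the domain to $1$, and suppose that $f(0)=0$ and $|f|\le B$. We give a counterexample-guided procedure that certifies convergence from one given ball into another whenever this holds with margin $\eps$, using $O(n\log B)+(2/\eps)^{O(n^2)}$ samples. The procedure does not need to know $B$. The system may be discontinuous and may oscillate at frequencies of order $B$.

For $n\ge2$ and small $\eps$, the term $n\log B$ is optimal up to an absolute constant among deterministic procedures, and a sample set fixed in advance needs $\Omega_n(B^{n-1})$ points. We also show that, in fixed dimension and with $B$ known, polylogarithmically many samples determine the whole flow over unit time to any fixed accuracy. All bounds count samples, not running time.
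\end{abstract}

\section{Introduction}\label{sec:intro}

Finitely many evaluations of a vector field can prove stability only if something is known about the field between the samples. The usual prior knowledge is a Lipschitz bound $L$. Zhou et al.~\cite{zhou} combine it with a uniform grid. Hsieh, Waga and Suenaga~\cite{hsieh} reduce the number of samples, in the best case by four orders of magnitude, by sampling only at counterexamples to a regional verification condition.

The experiments of~\cite{hsieh} also show where this approach ends. Their tool finds a valid Lyapunov function for an inverted pendulum, but cannot certify it, because the fast controller raises $L$ to about $10^4$. No sampling strategy removes this obstacle. If only $L$ is known, then even $\dot x=-x$ requires on the order of $L^n$ samples (Proposition~\ref{prop:lip}).

Numerical analysts handle stiff equations by assuming only a \emph{one-sided Lipschitz bound}~\cite{hairer},
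\begin{equation}\label{eq:osl}
(f(x)-f(u))\cdot(x-u)\le\mu\,|x-u|^2 .
\end{equation}
This limits how fast trajectories separate. It does not limit how fast they contract or rotate. For example, the system $\dot x_1=-x_1^3+x_2$, $\dot x_2=-x_1-x_2$ has $L\approx300$ on the disc of radius $10$, but $\mu=0$. As another example, take a feedback term $-b\,k(c\cdot x)$ with $k$ nondecreasing and $b\cdot c>0$. In an inner product whose matrix $P$ satisfies $Pb=c$, this term adds nothing to $\mu$, whatever its gain.

We ask how many samples are needed when~\eqref{eq:osl} is all that is known. The field itself cannot be approximated uniformly, since it may be discontinuous. Following a trajectory step by step is also too expensive, since it may complete a huge number of revolutions before it settles.

Our approach rests on recurrence. A bounded trajectory must often come back close to a state it has visited, and by~\eqref{eq:osl} it then nearly repeats itself. We average the trajectory over these returns. This changes it very little, but it places the triple of position, force and their inner product inside one convex body of dimension $2n+1$. Every sample gives a half-space containing that body. If two systems that fit the samples can drift apart, the body contains a point that one more sample cuts off. The question thus becomes a cutting-plane problem.

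We scale time and space so that $\mu=1$ and the domain is the unit ball, and we measure stiffness by a bound $B\ge2$ on $|f|$. For an $L$-Lipschitz field with $f(0)=0$ one can take $B=\max\{2,L/\mu\}$. Samples are exact and may be taken at any state. Our contributions are as follows.
\begin{enumerate}
\item We give a sampling algorithm that takes $O(n\log B)+(2/\eps)^{O(n^2)}$ samples. After that, \emph{every} one-sided Lipschitz model that fits the samples reproduces the trajectories of the black box at all times $t\ge\eps$, up to an error and a disturbance of size $\eps$ (Theorem~\ref{thm:sync}).
\item We deduce that this many samples certify stability, in the sense of convergence from one ball into another, whenever it holds with margin $\eps$ (Theorem~\ref{thm:main}). With $B$ known, $(\log(B/\eps)/\eps)^{O(n^2)}$ samples determine the flow on $[0,1]$ from all initial states to accuracy $\eps$ (Theorem~\ref{thm:flow}).
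\item For $n\ge2$ and small $\eps$, we prove that every deterministic certifier needs $\Omega(n\log B)$ samples as $B\to\infty$, and $\Omega_n(B^{n-1})$ if it fixes its samples in advance (Theorem~\ref{thm:lower}). Counterexample guidance therefore gives an exponential saving in the stiffness.
\end{enumerate}

\paragraph*{Paper Organization}
Section~\ref{sec:prelim} defines the systems and the certification problem. Section~\ref{sec:vc} presents the verification condition. Section~\ref{sec:alg} gives the sampling algorithm and bounds its number of samples. Section~\ref{sec:cert} derives the certificates, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{app}.

\subsection{Related Works}

\begin{table}[t]
\centering
\caption{Samples needed for certification as the stiffness grows, for fixed $n\ge2$ and a fixed small margin.}\label{tab}
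\begin{tabular}{l|l|l|l}
Prior knowledge & Sampling & Samples & Result\\\hline
Lipschitz bound $L$, as in~\cite{zhou,hsieh} & any & $\Omega_n(L^n)$ & Proposition~\ref{prop:lip}\\
One-sided bound & fixed in advance & $\Omega_n(B^{n-1})$ & Theorem~\ref{thm:lower}\\
One-sided bound & adaptive & $\Theta(n\log B)$ & Theorems~\ref{thm:main}, \ref{thm:lower}
\end{tabular}
\end{table}

Table~\ref{tab} compares the settings. A survey of data-driven verification is given in~\cite{survey}.

\paragraph{Sampling-Based Stability Certificates}
The methods of~\cite{bobiti,zhou,hsieh} extend an inequality from a sample to a neighborhood whose radius is inversely proportional to a Lipschitz bound. Siegelmann, Paganini and Mallada~\cite{siegelmann} verify stability with a one-sided bound, and their work is the closest to ours in its assumptions. Their unit of cost is a whole trajectory, so the cost of integrating a stiff field is not counted. We count evaluations of the field, as~\cite{hsieh} does.

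\paragraph{Stiff Equations and Monotone Operators}
Under~\eqref{eq:osl}, one step of the implicit Euler method is a monotone inclusion. Cutting planes solve it with logarithmically many evaluations~\cite{nor}. However, the general error estimate~\cite{crandall} calls for on the order of $B^2$ steps, and a rotation of frequency $B$ does need that many. We know of no earlier bound, for certification or for integration, that is subpolynomial in $B$ on the whole class~\eqref{eq:osl}.

Several of our tools are classical. The half-spaces are those that define Fitzpatrick's function~\cite{fitzpatrick}. Averages of points on a monotone graph appear in the transportation formula of~\cite{burachik}, and integrating a gap along a curve goes back to Brezis and Ekeland~\cite{brezisekeland}. The recurrence of contraction semigroups was studied by Dafermos and Slemrod~\cite{dafermos}. We couple two systems by nudging, as in data assimilation~\cite{azouani}. Our adaptive lower bound adapts the resisting oracle of Nemirovski and Yudin~\cite{ny}.

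\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notations}
We write $|x|$ for the Euclidean norm, $\mathbf e_i$ for the basis vectors, and $\Ball_r$ for the closed ball of radius $r$ around the origin of $\R^n$. The domain is $\Dom=\Ball_1$, and $d=2n+1$. The constants $C$, $C_0$ and those in $O(\cdot)$ are absolute.

\subsection{One-Sided Lipschitz Systems}

Let $\F$ be the set of all maps $f:\Dom\to\R^n$ that satisfy $f(0)=0$ and~\eqref{eq:osl} with $\mu=1$. For $B\ge2$, let $\F_B=\{f\in\F:|f|\le B\}$. We do not assume continuity, so we define trajectories through
\[
\bar f(x)=\{v:\ (v-f(u))\cdot(x-u)\le|x-u|^2\text{ for all }u\in\Dom\},\qquad x\in\Dom .
\]
At an interior point, $\bar f(x)$ is the convex hull of the limit values of $f$. This is the usual regularization of a discontinuous field, and it equals $\{f(x)\}$ where $f$ is continuous. At the boundary, $\bar f$ also allows an inward normal force that keeps trajectories in $\Dom$. The trajectories that we certify never reach the boundary.

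\begin{proposition}\label{prop:exist}
Let $f\in\F$. Then $(v-v')\cdot(x-x')\le|x-x'|^2$ for all $v\in\bar f(x)$ and $v'\in\bar f(x')$. For every $\kappa\ge0$, every bounded measurable $w$ and every initial state in $\Dom$, the inclusion $\dot x\in\bar f(x)-\kappa x+w(t)$ has a unique locally absolutely continuous solution $x:[0,\infty)\to\Dom$.
\end{proposition}
\begin{proof}
For the first claim, add the inequalities that define $v$ and $v'$ at $u=(x+x')/2$. Thus $A(x)=x-\bar f(x)$ is monotone. If $|u|=1$, then $A(u)$ contains a ray with direction $u$. So any pair $(x,p)$ that is monotonically related to $A$ has $u\cdot x\le1$ for all unit $u$. Hence $x\in\Dom$, and $p\in A(x)$ by definition. Therefore $A$ is maximal monotone. The second claim is the existence theorem for a maximal monotone operator in finite dimension, perturbed by a multiple of the identity and a locally integrable input~\cite[Chapter~III]{brezis}.\qed
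\end{proof}

An \emph{$\eps$-trajectory} of $f$ is a solution of $\dot x\in\bar f(x)+w(t)$ with $|w|\le\eps$. A \emph{trajectory} is a $0$-trajectory.

\subsection{Stability with a Margin}

Following~\cite{zhou,hsieh}, we leave out a small ball around the equilibrium. Fix radii $0<r_0<r_1<1$.

\begin{definition}[Stability with a Margin]
For $\eps\ge0$, a field $f\in\F$ is \emph{$\eps$-stable} if every $\eps$-trajectory with $|x(0)|\le r_1+\eps$ satisfies $|x(t)|<1-\eps$ for all $t\ge0$ and $|x(t)|\le r_0-\eps$ for all large $t$. It is \emph{stable} if it is $0$-stable.
\end{definition}

This is the margin that a Lyapunov function provides. Let $f$ be continuous, let $V$ be continuously differentiable, and let $a<b$ satisfy $\{V\le a\}\subseteq\Ball_{r_0-\eps}$ and $\Ball_{r_1+\eps}\subseteq\{V\le b\}\subseteq\operatorname{int}\Ball_{1-\eps}$. If $\nabla V\cdot f<-\eps|\nabla V|$ on $\{a\le V\le b\}$, then $V$ decreases at a uniform rate along $\eps$-trajectories in this set, and $f$ is $\eps$-stable. We will not need a template for $V$.

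\begin{definition}[Certifier]
An \emph{$\eps$-certifier} for a class of fields is a deterministic procedure that evaluates $f$ at finitely many states and then accepts or rejects. It must accept every $\eps$-stable field of the class and reject every field of the class that is not stable. It is \emph{nonadaptive} if the states do not depend on $f$.
\end{definition}

\subsection{Centroids of Convex Bodies}

Let $E\subset\R^d$ be a convex body with centroid $c$. Let $\ell$ be a nonconstant affine function, and put $\wid_E(\ell)=\max_E\ell-\min_E\ell$. We use three standard facts.
\begin{enumerate}
\item[(F1)] $c-(E-c)/d\subseteq E$~\cite{bonnesen}. Hence $\max_E\ell\le(d+1)\ell(c)$ if $\ell\ge0$ on $E$.
\item[(F2)] $\vol(E\cap\{\ell\ge\ell(c)\})\le(1-1/e)\vol E$~\cite{grunbaum}.
\item[(F3)] $\vol(E\cap\{0\le\ell\le h\})\le dh\vol E/\wid_E(\ell)$ for $h\ge0$.
\end{enumerate}
Fact (F3) holds because $E$ contains the two cones that join its largest level section to a minimizer and a maximizer of $\ell$.

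\section{Black-Box Verification by Averaging}\label{sec:vc}

In this section we state a condition on a finite set of samples, and we show that it forces all systems that fit the samples to move alike.

\subsection{Lifted Samples}

For points $z=(x,p,\omega)$ and $z'=(x',p',\omega')$ of $\R^n\times\R^n\times\R=\R^d$, define
\[
G(z)=\omega-x\cdot p,\qquad \beta(z,z')=\omega+\omega'-x\cdot p'-x'\cdot p .
\]
The function $\beta$ is symmetric and affine in each argument. Moreover,
\begin{align}
\beta(z,z')&=G(z)+G(z')+(x-x')\cdot(p-p'),\label{eq:beta}\\
G((1-s)z+sz')&=(1-s)G(z)+sG(z')+s(1-s)(x-x')\cdot(p-p').\label{eq:mix}
\end{align}
The \emph{lift} of a state $x$ with velocity $v$ is $(x,p,x\cdot p)$, where $p=x-v$ is called the force. Lifts have $G=0$. By~\eqref{eq:beta}, the one-sided inequality between two state--velocity pairs says exactly that $\beta\ge0$ on their lifts.

We identify a sample $(x,f(x))$ with its lift. Every sample set $S$ below is finite and includes the samples at $0,\pm\mathbf e_1,\dots,\pm\mathbf e_n$. A field \emph{fits} $S$ if it takes the sampled values. Define
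\[
K_S=\{z=(x,p,\omega):\ x\in\Dom,\ \beta(z,a)\ge0\text{ for all }a\in S\}.
\]
This set is closed and convex. If $g\in\F$ fits $S$ and $v\in\bar g(x)$, then the lift of $(x,v)$ lies in $K_S$. If $S$ comes from $f\in\F_B$, the initial samples give
\begin{equation}\label{eq:apriori}
\omega\ge0\quad\text{and}\quad|p_i|\le\omega+2(B+1)\qquad\text{on }K_S .
\end{equation}

\subsection{Averaged Verification Condition}

Fix a time scale $\tau\in(0,1]$ and put $R=4/\tau$. For $\theta\in(0,\frac12]$, define
\begin{gather*}
Q=\{(x,p,\omega):|p|\le R,\ \omega\le R\},\qquad E_S=K_S\cap Q,\\
W_S^\theta=\{z\in K_S:\ \theta z+(1-\theta)z'\in Q\text{ for some }z'\in K_S\}.
\end{gather*}
However fast a trajectory moves, the mean of its lift over a time $3\tau$ lies in $E_S$. The set $W_S^\theta$ then contains the mean over any fraction $\theta$ of that time.

The sets $E_S\subseteq W_S^\theta$ are convex and compact, and $(0,0,R/2)$ is an interior point of both. They shrink as $S$ grows. Let $c_S$ be the centroid of $E_S$, and note that $G(c_S)\le2R$.

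\begin{definition}[Averaged Verification Condition]
Let $\sigma\in(0,\frac12]$ and $\theta=\frac13(\sigma/3)^{2n}$. The set $S$ is \emph{$(\tau,\sigma)$-verified} if
\begin{equation}\label{eq:vc}
G((1-\sigma)z+\sigma c_S)\ge0\qquad\text{for all }z\in W_S^\theta .
\end{equation}
\end{definition}

To compare two fields $g_1,g_2\in\F$, we let the first one pull the second with a gain $\kappa\ge0$:
\begin{equation}\label{eq:pair}
\dot x\in\bar g_1(x)+w(t),\qquad \dot\xi\in\bar g_2(\xi)+\kappa(x-\xi),\qquad \Delta=x-\xi .
\end{equation}
Let $(x,\xi)$ and $(x',\xi')$ be solutions with inputs $w$ and $w'$. By Proposition~\ref{prop:exist}, almost everywhere $\frac{d}{dt}|x-x'|\le|x-x'|+|w-w'|$ and $\frac{d}{dt}|\xi-\xi'|\le(1-\kappa)|\xi-\xi'|+\kappa|x-x'|$. Hence
\begin{equation}\label{eq:D}
D=\max\{|x-x'|,|\xi-\xi'|\}\quad\text{satisfies}\quad\dot D\le D+|w-w'| .
\end{equation}

\begin{theorem}\label{thm:key}
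There is a constant $C_0\ge2$ with the following property. Let $S$ be $(\tau,\sigma)$-verified, let $g_1,g_2\in\F$ fit $S$, and let $0\le\kappa\le1/\tau$. Then every solution of~\eqref{eq:pair} with $w=0$ satisfies
\[
|\Delta(t+\tau)|\le e^{(1-\kappa)\tau}|\Delta(t)|+\sqrt{C_0\sigma}\qquad\text{for all }t\ge\tau .
\]
\end{theorem}
\begin{proof}
We average $x$ and $\xi$ over the times at which the pair visits one small cell. The averaged lift lies in $W_S^\theta$, and~\eqref{eq:vc} becomes a differential inequality for the variance of the averaged states. The complete proof is in Appendix~\ref{app:key}.\qed
\end{proof}

Apart from the term $\sqrt{C_0\sigma}$, this is the estimate that holds when $g_1=g_2$. The size of the fields does not appear in it.

\section{Counterexample-Guided Sampling}\label{sec:alg}

\subsection{Sampling Algorithm}

A \emph{counterexample} is a point $z=(x,p,\omega)\in K_S$ with $G(z)<0$. If $a$ is the sample at its state $x$, then~\eqref{eq:beta} gives
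\begin{equation}\label{eq:cut}
\beta(z,a)=G(z)<0 .
\end{equation}
So one evaluation removes $z$ from $K_S$, whatever the value of $f(x)$. Algorithm~\ref{alg} applies this in two phases. The first removes counterexamples very close to $c_S$, and the second enforces~\eqref{eq:vc}.

\begin{algorithm}[t]
\caption{Counterexample-guided sampling.}\label{alg}
\begin{algorithmic}[1]
\Require black-box access to $f$, and parameters $\tau\in(0,1]$, $\sigma\in(0,\frac12]$
\State $S\gets$ the samples at $0,\pm\mathbf e_1,\dots,\pm\mathbf e_n$
\For{$(\theta,\rho)=\bigl(\frac12,\frac1{30d^2}\bigr)$, and then $(\theta,\rho)=\bigl(\frac13(\frac\sigma3)^{2n},1-\sigma\bigr)$}
\While{some $z=(x,p,\omega)\in c_S+\rho(W_S^\theta-c_S)$ has $G(z)<0$}
\State choose any such $z$, and add the sample $(x,f(x))$ to $S$
\EndWhile
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\subsection{Termination}

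\begin{lemma}\label{lem:one}
For $f\in\F_B$, the first phase takes at most $7d\ln(8\sqrt n\,B)$ samples.
\end{lemma}
\begin{proof}
Write $E=E_S$, $W=W_S^{1/2}$ and $c=c_S$. Let $\ell=\beta(\cdot,a)$ for the new sample $a$. We claim that $\vol E$ or $\vol W$ is multiplied by at most $3/4$.

If $\wid_E(\ell)\ge10d\,\ell(c)$, then by (F2) and (F3) the fraction of $E$ that remains is at most $1-1/e+1/10<3/4$. Otherwise $\ell(c)>0$ and $\max_E\ell\le11d\,\ell(c)$. Every point $z$ of the new $W$ has a partner $z'$ with $\ell(z')\ge0$ and $(z+z')/2\in E$. Therefore $0\le\ell(z)\le22d\,\ell(c)$. By~\eqref{eq:cut}, $\ell$ is negative somewhere on $c+\rho(W-c)$, so $\wid_W(\ell)>30d^2\ell(c)$. By (F3), the fraction of $W$ that remains is at most $22/30<3/4$. This proves the claim.

Put $\bar B=B+1+R$. By~\eqref{eq:apriori}, we have $W\subseteq Y:=\Dom\times[-2\bar B,2\bar B]^n\times[0,2R]$. Every sample $a$ satisfies $\beta(\cdot,a)\ge-3\sqrt n\bar B$ on $Y$, and $\beta(z_0,a)\ge R/2$ at $z_0=(0,0,R/2)$. So $E$ always contains $(1-\lambda)z_0+\lambda Y$ with $\lambda=R/(8\sqrt n\bar B)$. The product $\vol E\cdot\vol W$ therefore stays between $\lambda^{2d}(\vol Y)^2$ and $(\vol Y)^2$, and there are at most $2d\log_{4/3}(1/\lambda)$ steps. Finally, $\bar B/R\le B$ because $R\ge4$ and $B\ge2$.\qed
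\end{proof}

\begin{lemma}\label{lem:two}
The second phase takes at most $(C/\sigma)^{d(d+1)}$ samples, whatever the value of $B$.
\end{lemma}
\begin{proof}
The stopping condition of the first phase bounds the value of $\beta$ between any later sample and any later counterexample. After normalization, these values form a bounded matrix of rank at most $d+1$ with well-separated columns. Such a matrix has few columns. The complete proof is in Appendix~\ref{app:two}.\qed
\end{proof}

The two lemmas give the following bound, after enlarging $C$.

\begin{theorem}\label{thm:count}
For $f\in\F_B$, Algorithm~\ref{alg} returns a $(\tau,\sigma)$-verified set of at most $7d\ln B+(C/\sigma)^{d(d+1)}$ samples.
\end{theorem}

\section{Certifying Stability}\label{sec:cert}

\subsection{Every Fitting Model Tracks the Black Box}

\begin{theorem}\label{thm:sync}
Let $\alpha\in(0,1]$ and $f\in\F_B$. With parameters that depend only on $\alpha$, Algorithm~\ref{alg} takes at most $7d\ln B+(2/\alpha)^{O(n^2)}$ samples and returns a set $S$ with the following property. Let $g_1,g_2\in\F$ fit $S$, and let $x$ be an $(\alpha/100)$-trajectory of $g_1$ on $[0,\infty)$. Then $g_2$ has an $\alpha$-trajectory $\xi$ on $[\alpha,\infty)$ with $|x(t)-\xi(t)|\le\alpha$ for all $t\ge\alpha$.
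\end{theorem}
\begin{proof}
Take $\tau=\alpha^2/100$, and choose $\sigma$ so that $\sqrt{C_0\sigma}=\alpha\tau/10$. Theorem~\ref{thm:count} gives the number of samples. Define $\xi$ by~\eqref{eq:pair} with $\kappa=1/\tau$ and $\xi(0)=x(0)$.

Fix $t\ge\tau$. Let $(x',\xi')$ be the solution with $w=0$ that equals $(x,\xi)$ at time $t-\tau$, and let $\Delta'=x'-\xi'$. By~\eqref{eq:D}, on $[t-\tau,t+\tau]$ we have
\[
|\Delta-\Delta'|\le\tfrac{2\alpha}{100}(e^{2\tau}-1)\le\alpha\tau/20 .
\]
Theorem~\ref{thm:key} applies to $\Delta'$, and $e^{\tau-1}<\frac12$. Hence
\[
|\Delta(t+\tau)|\le\tfrac12|\Delta(t)|+\alpha\tau/4\qquad(t\ge\tau).
\]
From a time $t\ge\alpha$ we can apply this backwards at least $100/\alpha-2$ times. Since $|\Delta|\le2$, we obtain $|\Delta(t)|\le8\cdot2^{-100/\alpha}+\alpha\tau/2\le\alpha\tau$. So on $[\alpha,\infty)$ both the error $\Delta$ and the input $\kappa\Delta$ of $\xi$ have norm at most $\alpha$.\qed
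\end{proof}

\subsection{The Certifier}

\begin{lemma}\label{lem:transfer}
Let $S$ be as in Theorem~\ref{thm:sync}, and let $g_1,g_2\in\F$ fit $S$. If $g_2$ is $4\alpha$-stable, then $g_1$ is $(\alpha/100)$-stable.
\end{lemma}
\begin{proof}
The hypothesis at time $0$ gives $r_1+4\alpha<1-4\alpha$. Let $x$ be an $(\alpha/100)$-trajectory of $g_1$ with $|x(0)|\le r_1+\alpha/100$. Since $g_1(0)=0$, we have $\frac d{dt}|x|\le|x|+\alpha/100\le1.01$. Thus $|x|\le r_1+2\alpha$ on $[0,\alpha]$. The curve $\xi$ of Theorem~\ref{thm:sync} therefore has $|\xi(\alpha)|\le r_1+3\alpha$, and the hypothesis applies to it. It follows that $|x(t)|<1-3\alpha$ for all $t$, and $|x(t)|\le r_0-3\alpha$ for large $t$.\qed
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
For every $n\ge1$ and $\eps\in(0,1]$ there is one procedure that is an $\eps$-certifier for all the classes $\F_B$. On $f\in\F_B$ it takes at most
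\[
14(2n+1)\ln B+(2/\eps)^{O(n^2)}
\]
samples.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sync} with $\alpha=\eps/4$ and with $\alpha=\eps/1600$, and let $S$ be the union of the two sample sets. Choose, from $S$ alone, any model $g\in\F$ that fits $S$. Accept if and only if $g$ is $(\eps/400)$-stable.

If $f$ is $\eps$-stable, then Lemma~\ref{lem:transfer} with the first value of $\alpha$ shows that we accept. If we accept, then the same lemma with the second value, and with the roles of $f$ and $g$ exchanged, shows that $f$ is stable.\qed
\end{proof}

\begin{remark}
The last step is a white-box question and uses no samples. A model is obtained by extending the finite monotone map $x\mapsto x-f(x)$ from the sampled states to all of $\R^n$. See~\cite{debrunner} for the extension theorem and~\cite{bauschke} for a constructive version.
\end{remark}

\subsection{Recovering the Flow}

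Theorem~\ref{thm:sync} says nothing about the initial interval $[0,\alpha]$. We can cover it by running the algorithm on all dyadic time scales.

\begin{theorem}\label{thm:flow}
Given $B\ge2$, $\eps\in(0,\frac12]$ and access to $f\in\F_B$, one can find a set $S$ of $(\ln(B/\eps)/\eps)^{O(n^2)}$ samples with the following property. If $g\in\F_B$ fits $S$, then the trajectories of $f$ and $g$ from any common initial state are within $\eps$ of each other on $[0,1]$.
\end{theorem}
\begin{proof}
Put $t_0=\eps/(24B)$ and $k=\lceil\log_{4/3}(1/t_0)\rceil$, and choose $\sigma$ so that $\sqrt{C_0\sigma}=\eps/(6k)$. Run Algorithm~\ref{alg} for each of the $O(k)$ powers of two $\tau\in(t_0/4,1/2]$, and take the union of the results.

Let $\Delta$ be the difference of the two trajectories. Taking $u=x(0)$ in the definition of $\bar f$ gives $|x(t)-x(0)|\le B(e^t-1)\le2Bt$ for $t\le1$, and likewise for $g$. So $|\Delta|\le\eps/6$ on $[0,t_0]$. For $t\in(t_0,1]$, choose a power of two $\tau\in(t/4,t/2]$. Theorem~\ref{thm:key} with $\kappa=0$ gives $|\Delta(t)|\le e^\tau|\Delta(t-\tau)|+\eps/(6k)$, and $t-\tau<3t/4$. At most $k$ such steps, of total length at most $1$, lead into $[0,t_0]$. Hence $|\Delta(t)|\le e(\eps/6+\eps/6)<\eps$.\qed
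\end{proof}

If~\eqref{eq:osl} holds with $\mu=0$, any horizon $T$ can be scaled to $1$. In fixed dimension and to fixed accuracy, such a flow is therefore determined on $[0,T]$ by a number of samples that is polylogarithmic in $T\sup|f|$.

\section{Lower Bounds}\label{sec:lower}

In this section we assume $0<2\eps<\min\{r_0,1-r_1\}$. We first record the standard bump argument for the case in which only a Lipschitz bound is known.

\begin{proposition}\label{prop:lip}
Let $L>1$. Suppose that a procedure accepts $f(x)=-x$ after $N$ samples, and never accepts an $L$-Lipschitz field that vanishes both at $0$ and at a point of $\Ball_{r_1}\setminus\Ball_{r_0}$. Then $N+1\ge(r_1^n-r_0^n)(L-1)^n$.
\end{proposition}
\begin{proof}
Otherwise, by comparing volumes, some $u\in\Ball_{r_1}\setminus\Ball_{r_0}$ is at distance at least $1/(L-1)$ from the origin and from all sampled states. The field $-x+\max\{0,1-(L-1)|x-u|\}\,u$ is $L$-Lipschitz, gives the same answers, and vanishes at $0$ and $u$.\qed
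\end{proof}

The same argument shows that Theorem~\ref{thm:main} needs a term that depends on $\eps$. Let $3\eps<r_0$, put $L=r_0/(3\eps)$, and divide both fields by $L$. They then belong to $\F_2$, and $-x/L$ is $\eps$-stable. So an $\eps$-certifier needs on the order of $\eps^{-n}$ samples as $\eps\to0$.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $B\ge48\sqrt n$.
\begin{enumerate}
\item[(a)] Every $\eps$-certifier for $\F_B$ takes more than $(n-1)\lfloor\log_{16}(B/(3\sqrt n))\rfloor$ samples on some $\eps$-stable field in $\F_B$.
\item[(b)] Every nonadaptive $\eps$-certifier for $\F_B$ takes at least $c_nB^{n-1}$ samples, where $c_n>0$ depends only on $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use fields that push trajectories hard toward a thin cone containing no sampled state other than the origin. Inside that cone an equilibrium can be added without violating~\eqref{eq:osl}. The complete proof is in Appendix~\ref{app:lower}.\qed
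\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:lower}, for $n\ge2$ and all $B$ large enough in terms of $n$ and $\eps$, the optimal worst-case number of samples lies between two absolute constant multiples of $n\log B$.

\section{Conclusion}\label{sec:concl}

When a one-sided Lipschitz bound is known, stiffness adds $\Theta(n\log B)$ samples to the cost of certifying stability in dimension $n\ge2$. This holds whether it comes from damping, oscillation or switching. Both the one-sided bound and adaptive sampling are needed for this.

Our results concern the number of samples only. Each step of Algorithm~\ref{alg} computes a centroid and solves a nonconvex quadratic problem, and we have not implemented it. The term $(2/\eps)^{O(n^2)}$ is too large for practice, and we do not know whether its exponent can be lowered to $O(n)$. We also leave open whether $O(\log B)$ samples suffice in Theorem~\ref{thm:flow} for fixed $n$ and $\eps$, and what happens when the samples are noisy or the inner product in~\eqref{eq:osl} is unknown.

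\appendix

\section{Complete Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:key}}\label{app:key}

The system is autonomous, so it suffices to compare $\Delta(2\tau)$ with $\Delta(\tau)$.

\paragraph{Step 1: Return times.}
Cover $\Dom$ by at most $(3/\sigma)^n$ closed balls of radius $\sigma$. For some pair of these balls, the set $H$ of times $h\in[0,\tau]$ with $x(h)$ in the first ball and $\xi(h)$ in the second has measure
\[
|H|\ge(\sigma/3)^{2n}\tau=3\theta\tau .
\]
Fix $h_0\in H$. For $t\in[\tau,2\tau]$ and $h\in H$, put $t_h=t-h_0+h\in[0,3\tau]$. Apply~\eqref{eq:D} to the solutions that start at times $h$ and $h_0$, over the duration $t-h_0\in[0,2]$. This gives
\begin{equation}\label{eq:close}
|x(t_h)-x(t)|\le2e^2\sigma,\qquad|\xi(t_h)-\xi(t)|\le2e^2\sigma .
\end{equation}

\paragraph{Step 2: The averaged lifts lie in $W_S^\theta$.}
Let $z_1(s)$ be the lift of $(x,\dot x)$ and $z_2(s)$ the lift of $(\xi,\dot\xi-\kappa\Delta)$ at time $s$. Both are integrable and lie in $K_S$ for almost every $s$. The force of $z_2$ is $\xi-\dot\xi+\kappa\Delta$, and its last coordinate is $|\xi|^2-\frac12\frac d{ds}|\xi|^2+\kappa\,\xi\cdot\Delta$. The means of these two quantities over $[0,3\tau]$ have norm at most $1+2/(3\tau)+2\kappa\le R$. So the mean of $z_2$ lies in $Q$. The same holds for $z_1$.

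Now let $h$ be uniformly distributed on $H$. The density of $t_h$, multiplied by $\theta$, is at most $1/(3\tau)$. Hence the mean of $z_i$ over $[0,3\tau]$ equals $\theta\,\Ex z_i(t_h)+(1-\theta)z'$, where $z'$ is another weighted mean of $z_i$. Weighted means of $z_i$ lie in $K_S$, so $\Ex z_i(t_h)\in W_S^\theta$. By convexity,
\[
z(t):=\tfrac12\Ex z_1(t_h)+\tfrac12\Ex z_2(t_h)\in W_S^\theta\qquad(\tau\le t\le2\tau).
\]

\paragraph{Step 3: A differential inequality.}
Toss a fair coin, independently of $h$. On heads put $X(t)=x(t_h)$ and $U(t)=0$. On tails put $X(t)=\xi(t_h)$ and $U(t)=\kappa\Delta(t_h)$. With $P=X-\dot X+U$, we have
\[
z(t)=(\Ex X,\ \Ex P,\ \Ex[X\cdot P]).
\]
Let $m=\Ex X$ and $\Sigma=\Ex|X-m|^2$. By Fubini's theorem these functions are absolutely continuous, with $\dot m=\Ex\dot X$ and $\dot\Sigma=2\Ex[(X-m)\cdot\dot X]$ almost everywhere. Therefore
\[
G(z(t))=\Ex[(X-m)\cdot P]=\Sigma-\tfrac12\dot\Sigma+\Ex[(X-m)\cdot U].
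\]
By~\eqref{eq:close}, $X-m$ equals $\Delta(t)/2+O(\sigma)$ on heads and $-\Delta(t)/2+O(\sigma)$ on tails. On tails we also have $U=\kappa\Delta(t)+O(\kappa\sigma)$. Since $|\Delta|\le2$ and $\kappa\le1/\tau$, it follows that
\[
\Sigma=\tfrac14|\Delta(t)|^2+O(\sigma),\qquad\Ex[(X-m)\cdot U]=-\kappa\Sigma+O(\sigma/\tau).
\]

Write $c_S=(x_c,p_c,\omega_c)$, where $|x_c|\le1$ and $|p_c|\le R$. Since $\Ex P=-\dot m+O(1/\tau)$,
\[
(m-x_c)\cdot(\Ex P-p_c)=-\tfrac12\tfrac d{dt}|m-x_c|^2+O(1/\tau).
\]
Apply~\eqref{eq:vc} to $z(t)$, expand it by~\eqref{eq:mix}, and divide by $1-\sigma$:
\[
0\le G(z(t))+\tfrac\sigma{1-\sigma}G(c_S)+\sigma(m-x_c)\cdot(\Ex P-p_c).
\]
Here $G(c_S)\le8/\tau$. Put $\Phi=\Sigma+\sigma|m-x_c|^2$, so that $\Phi=\frac14|\Delta|^2+O(\sigma)$. As $|1-\kappa|\le1/\tau$, the formulas above combine to
\[
\dot\Phi\le2(1-\kappa)\Phi+O(\sigma/\tau)\qquad\text{almost everywhere on }[\tau,2\tau].
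\]
Gr\"onwall's inequality gives $|\Delta(2\tau)|^2\le e^{2(1-\kappa)\tau}|\Delta(\tau)|^2+C_0\sigma$. Taking square roots finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $K$, $E$, $W^\theta$ and $c$ be the sets and the centroid at the end of the first phase. Put $\rho=1/(30d^2)$ and $\theta=\frac13(\sigma/3)^{2n}$. All samples of $f$, including later ones, lie in $K$. Define
\[
M=(K-c)\cap(c-K).
\]
For $y\in M$, the points $c\pm y$ lie in $K$ and their midpoint lies in $Q$. So $c+M\subseteq W^{1/2}$. In particular, $M$ is a symmetric convex body and is the unit ball of a norm $\|\cdot\|$. Because the first phase has ended,
\begin{equation}\label{eq:phase1}
G(z)\ge0\qquad\text{whenever }\|z-c\|\le\rho .
\end{equation}
Put $\Lambda(z)=1+\|z-c\|$.

\paragraph{Step 1: If $z\in W^\theta$, then $\Lambda(z)\le(d+2)/\theta$.}
There is $z'\in K$ with $b=\theta z+(1-\theta)z'\in E$. By (F1), $c=(b+db')/(d+1)$ for some $b'\in E$. Hence $c=sz+(1-s)z''$ with $s=\theta/(d+1)$ and $z''\in K$. Both $c+s(z-c)$ and $c-s(z-c)=(1-s)z''+sc$ lie in $K$. Thus $\|z-c\|\le1/s$.

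\paragraph{Step 2: If $G(z)\le0$ and $G(z')\le0$, then $|\beta(z,z')|\le32\rho^{-2}R\,\Lambda(z)\Lambda(z')$.}
Let $s,s'$ be real numbers with $|s|=\rho/(4\Lambda(z))$ and $|s'|=\rho/(4\Lambda(z'))$. The affine combination $y=(c+sz+s'z')/(1+s+s')$ satisfies $\|y-c\|\le\rho$. By~\eqref{eq:phase1}, $\beta(y,y)=2G(y)\ge0$. We expand this and drop the nonpositive terms $s^2\beta(z,z)$ and $s'^2\beta(z',z')$:
\[
0\le\beta(c,c)+2s\beta(c,z)+2s'\beta(c,z')+2ss'\beta(z,z').
\]
Adding the same inequality for $(-s,-s')$ gives $0\le\beta(c,c)+2ss'\beta(z,z')$. The sign of $ss'$ is arbitrary and $\beta(c,c)\le4R$, so the claim follows.

\paragraph{Step 3: If $S$ is a later sample set and $a\in S$, then $\beta(a,c_S)\ge R\Lambda(a)/(d+1)^2$.}
The function $\beta(a,\cdot)$ is nonnegative on $E_S$. By (F1), it suffices to find $b\in E_S$ with $\beta(a,b)\ge R\Lambda(a)/(d+1)$. If $\Lambda(a)\le2$, take $b=(0,0,R)$.

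Otherwise $\nu=\|a-c\|>1$, so $c+(a-c)/\nu$ is an interior point of $K$. Since $(a-c)/\nu$ is on the boundary of $M$, the point $c-(a-c)/\nu$ is on the boundary of $K$. Let $\ell$ be an affine function that vanishes at this point, is nonnegative on $K$, and has $\ell(c)=R$. Then $\ell(a)=R\Lambda(a)$.

By (F1), $(d+1)R-\ell$ is nonnegative on $E=K\cap Q$. The interiors of $K$ and $Q$ meet. An affine function that is nonnegative on such an intersection is a sum of two affine functions, one nonnegative on each set~\cite[Corollary~16.4.1]{rockafellar}. So $(d+1)R-\ell=\ell'+\psi$ with $\ell'\ge0$ on $K$ and $\psi\ge0$ on $Q$. As $Q$ does not restrict $x$, the function $\psi$ does not depend on $x$. We can therefore write
\[
\phi:=\ell+\ell'=(d+1)R-\psi,\qquad\phi(x,p,\omega)=\lambda\omega-u\cdot p+\gamma .
\]
We have $\phi\ge0$ on $K$ and $\phi(a)\ge R\Lambda(a)$. The coefficients satisfy three inequalities.
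\begin{itemize}
\item Since $0\in K$, we have $\gamma\ge0$.
\item For every unit vector $q$, the ray from $0$ in the direction $(0,q,1)$ lies in $K$. Hence $|u|\le\lambda$.
\item Since $\psi(0,0,R)\ge0$, we have $\lambda R+\gamma\le(d+1)R$.
\end{itemize}
Thus $|u|\le\lambda\le d+1$ and $0\le\gamma\le(d+1)R$. The point $b=(u,0,\gamma)/(d+1)$ therefore lies in $Q$, and its state lies in $\Dom$. For $z=(x,p,\omega)\in K$ we have $\omega\ge0$, so
\[
(d+1)\beta(z,b)=\phi(z)+(d+1-\lambda)\omega\ge\phi(z)\ge0 .
\]
Applying this to all $z\in S$ shows that $b\in E_S$. Applying it to $z=a$ gives the required bound.

\paragraph{Step 4: Packing.}
Let $z_1,\dots,z_N$ be the first $N$ counterexamples of the second phase, and let $a_1,\dots,a_N$ be the corresponding samples. Every $z_k$ lies in $W^\theta$. Define
\[
T_{ik}=\frac{\beta(a_i,z_k)}{R\Lambda(a_i)} .
\]
By Steps 1 and 2, $|T_{ik}|\le32(d+2)/(\rho^2\theta)$. By~\eqref{eq:cut}, $T_{ii}<0$. For $k>i$, we have $z_k=(1-\sigma)z+\sigma c_S$ for a sample set $S$ that contains $a_i$ and some $z\in K_S$. Step 3 then gives $T_{ik}\ge\sigma/(d+1)^2$.

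So any two columns of $T$ are at distance more than $\sigma/(d+1)^2$ in the maximum norm. The columns are images of points of $\R^d$ under one affine map, so they lie in a subspace of dimension at most $d+1$. Comparing the volumes of balls in this subspace yields
\[
N\le\Bigl(1+\frac{64(d+2)(d+1)^2}{\rho^2\sigma\theta}\Bigr)^{d+1}.
\]
Since $\sigma\theta=(\sigma/3)^d$ and $\rho=1/(30d^2)$, this is at most $(C/\sigma)^{d(d+1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts use the following construction.

\begin{lemma}\label{lem:hide}
Let $h:\R^n\to[0,\infty)$ be convex, positively homogeneous and $(B/2)$-Lipschitz. Choose subgradients $q(x)\in\partial h(x)$ with $q(0)=0$. Then $f(x)=-x-q(x)$ belongs to $\F_B$ and is $\eps$-stable. Suppose also that $h$ vanishes at some nonzero point. Then there is a field $g\in\F_B$ that is not stable and agrees with $f$ at every $x$ with $h(x)\ge|x|$.
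\end{lemma}
\begin{proof}
The map $q$ is monotone and $|f|\le1+B/2\le B$, so $f\in\F_B$. We have $x\cdot f(x)=-|x|^2-h(x)\le-|x|^2$. Testing the definition of $\bar f(x)$ at the points $sx$ with $s\uparrow1$ gives $x\cdot v\le-|x|^2$ for all $v\in\bar f(x)$. So $\frac d{dt}|x|\le-|x|+\eps$ along $\eps$-trajectories. As $2\eps<\min\{r_0,1-r_1\}$, the field $f$ is $\eps$-stable.

Choose $u$ with $|u|=r_1$ and $h(u)=0$, and let $\Psi(x)=\max\{|x|^2+h(x),\,u\cdot x\}$. Put $g(x)=x-u$ if $x=u$ or if the second term is strictly larger than the first. Put $g(x)=f(x)$ otherwise. In both cases $x-g(x)\in\partial\Psi(x)$, so $g$ satisfies~\eqref{eq:osl} with $\mu=1$. Also $g(0)=0$ and $|g|\le B$. Since $g(u)=0$, the field $g$ is not stable. Finally, if $h(x)\ge|x|$, then $x\ne u$ and $u\cdot x\le h(x)$, so $g(x)=f(x)$.\qed
\end{proof}

Consequently, a certifier cannot stop on such an $f$ while all its sampled states satisfy $h(x)\ge|x|$.

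\paragraph{Part (a).}
Put $J=\lfloor\log_{16}(B/(3\sqrt n))\rfloor$, $\lambda_j=4^{-j}$ and $b_j=4^{-j}B$. Write $x=(s_1,\dots,s_{n-1},t)$. For $1\le i<n$ and $1\le j\le J$, we will choose numbers $m_{i,j}=m_{i,j-1}\pm2\lambda_j$, starting from $m_{i,0}=0$. Define
\[
h_{i,j}(x)=b_j\bigl(|s_i-m_{i,j}t|-\lambda_jt\bigr),\qquad h=\max\bigl\{0,\max_{i,j}h_{i,j}\bigr\}.
\]
For every choice of signs,
\begin{equation}\label{eq:nested}
|m_{i,j'}-m_{i,j}|+\lambda_{j'}\le\lambda_j\qquad(0\le j\le j'\le J).
\end{equation}
It follows that $h$ is $(B/2)$-Lipschitz and vanishes at $(m_{1,J},\dots,m_{n-1,J},1)$. The function $h$ is a maximum of linear functions. We list them with $0$ first and the others in the order in which they are fixed. Let $q(x)$ be the gradient of the first one that attains the maximum at $x$.

Divide the first $(n-1)J$ queries into $J$ rounds of $n-1$ queries each. If the certifier stops earlier, add queries at the origin. Suppose that $x$ is queried in round $j$. Among the indices $i$ for which $m_{i,j}$ is not yet fixed, take one that maximizes $|s_i-m_{i,j-1}t|$. Fix the sign in $m_{i,j}$ so that
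\[
|s_i-m_{i,j}t|=|s_i-m_{i,j-1}t|+2\lambda_j|t| .
\]
Let $\eta$ be the maximum at $x$ of the functions fixed so far. Then $\eta\ge h_{i,j}(x)\ge b_j\lambda_j|t|$.

By the choice of $i$, every function $h_{i',j}$ fixed later in this round has $h_{i',j}(x)\le h_{i,j}(x)\le\eta$. So $|s_{i'}-m_{i',j}t|\le2\eta/b_j$ for all $i'$. For $j'>j$, it then follows from~\eqref{eq:nested} that
\[
h_{i',j'}(x)\le b_{j'}\bigl(2\eta/b_j+\lambda_j|t|\bigr)\le\tfrac34\eta .
\]
Thus $h(x)=\eta$, and $q(x)$ does not depend on later choices. We can therefore answer the query with $f(x)=-x-q(x)$.

Every coordinate of $x$ has absolute value at most $3\eta/(b_j\lambda_j)$, and $b_j\lambda_j\ge3\sqrt n$. Hence $h(x)\ge|x|$ at each of these queries. By Lemma~\ref{lem:hide}, the certifier needs more than $(n-1)J$ samples on the resulting field $f$.

\paragraph{Part (b).}
Put $\lambda=16/B\le1$. For a unit vector $\nu$, write $t=\nu\cdot x$ and $y=x-t\nu$. Fix $x\ne0$. The unit vectors $\nu$ with $|y|<2\lambda t$ form a spherical cap of angular radius at most $2\lambda$. Its normalized measure is at most $B^{1-n}/c_n$, for a suitable $c_n>0$.

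So if there are fewer than $c_nB^{n-1}$ sampled states, some $\nu$ satisfies $|y|\ge2\lambda t$ at all of them. Take $h(x)=\frac B4\max\{0,|y|-\lambda t\}$. This function is convex, positively homogeneous and $(B/2)$-Lipschitz, and $h(\nu)=0$. At a sampled state with $t\le0$, we have $h(x)\ge B\lambda|x|/4\ge|x|$. At one with $t>0$, we have $|x|\le2|y|/\lambda$, so $h(x)\ge B|y|/8\ge|x|$. By Lemma~\ref{lem:hide}, the procedure is not an $\eps$-certifier.\qed

\end{document}
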